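# Invariant Ellipsoids Bound the Peak of Identical Integrator Chains within a Gain-Independent Factor Exactly up to Relative Degree Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the best invariant ellipsoid can overestimate the peak position error of a feedback-linearized robot. We study the linearized model in which every axis is a chain of $\rho$ integrators with the same stabilizing gains and the noise lies in a Euclidean ball. For $\rho\le3$, which covers Ackermann-drive robots, the ellipsoid bound is at most $3\rho$ times the true peak for all gains, initial states and noise levels. For $\rho\ge4$, which covers quadrotor position, no gain-independent factor exists. If all poles have damping ratio at least $\zeta$, the worst factor has exact order $\zeta^{-1/4}$ for $\rho=4$ and $\zeta^{-\lfloor(\rho-3)/2\rfloor/2}$ for $\rho\ge5$, with constants depending on $\rho$. For a robot starting at its equilibrium, the factor is at most $2$ when $\rho\le3$, and we find its exact worst value over real poles for every $\rho$.

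## I. Introduction

A robot moving among obstacles needs a prediction of how far disturbances can push it from its reference. An underestimate causes collisions, while an overestimate closes passages that the robot could have crossed. Li, Duong and Atanasov [1] obtain such a prediction by feedback linearization. They enclose the linearized trajectories in an invariant ellipsoid, computed by a semidefinite program (SDP), and let a reference governor advance only while the ellipsoid stays clear of the obstacles. Their simulations suggest that the bound is accurate, but their theorems establish only its validity.

For a general linear system, no accuracy guarantee is possible. Feedback linearization, however, produces a special system: chains of integrators, with the noise at one end and the position at the other. This paper determines when that structure forces the bound to be accurate for every choice of gains. With identical axes, the answer changes between relative degree three, that of a car, and relative degree four, that of a quadrotor.

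### A. Related Work

Invariant ellipsoids under bounded noise are developed in [2]–[4]. For a zero initial state, the resulting bound on the peak-to-peak gain is the star norm of Abedor, Nagpal and Poolla [3], whose dual form is studied in [5]. The closest work on its accuracy is by Venkatesh and Dahleh [6], who show that it can be arbitrarily conservative for general systems. Higher-degree Lyapunov functions are used in [7] to reduce the gap. We know of no earlier result that bounds the gap uniformly over the gains of a noisy integrator chain.

For unforced systems of order $n$, an example of Feron [8], reported in [2], shows that a quadratic bound can lose a factor approaching $2n-1$. Quadratic bounds on $\sup_t\|e^{At}\|$ are studied in [9]. Among reference governor designs [10], [11], İşleyen, van de Wouw and Arslan [12] compare motion predictions for noise-free integrator chains in simulation and find that their accuracy strongly affects the robot's motion.

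Our proofs use the peak gain inequality of Boyd and Doyle [13], [14], the realization argument from Pick interpolation [15], and Proschan's peakedness theorem [16]. The first two are combined in Lemma 3 to treat the unforced response. We do not count that lemma among the contributions.

### B. Contributions

First, we characterize the SDP bound of any stable controllable system up to factors that depend only on its order. Second, for identical integrator chains, we prove that a gain-independent accuracy guarantee exists exactly when $\rho\le3$, and we find the sharp dependence on damping when $\rho\ge4$. Third, for the same chains, we give small explicit constants for the ultimate bound, which sets the clearance required by the governor. All results concern the linearized model. They do not address the conservatism of replacing a robot's state-dependent noise by a ball.

## II. Notation

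Let $\|\cdot\|$ be the Euclidean or spectral norm, and let $\|y\|_S^2=y^\top Sy$ for $S\succ0$. For a scalar function $h$ on $[0,\infty)$, $\|h\|_1$ and $\|h\|_2$ are its $L^1$ and $L^2$ norms. For a stable transfer function, $\|H\|_\infty=\sup_\nu\|H(i\nu)\|$. The stability margin of a Hurwitz matrix $A$ is $\sigma=-\max\operatorname{Re}\operatorname{spec}(A)$. The damping ratio $\zeta(p)$ of a Hurwitz polynomial is the least value of $-\operatorname{Re}s/|s|$ over its roots.

## III. Problem Statement

Consider the closed-loop system
$$\dot z=Az+Bw,\qquad y=Cz,\qquad z(0)=z_0,\qquad \|w(t)\|\le1,\tag{1}$$
where $A$ is Hurwitz and $(A,B)$ is controllable. Its squared output peak is
$$\eta(z_0)=\sup_{t\ge0}\ \sup_w\ \|y(t)\|_S^2 .$$

For $Q\succ0$, the ellipsoid $\{z\mid z^\top Q^{-1}z\le1\}$ is invariant if and only if
$$AQ+QA^\top+\alpha Q+\alpha^{-1}BB^\top\preceq0\tag{2}$$
for some $\alpha\in(0,2\sigma)$; see [2], [3]. In the variable $Q$, the bound of [1, Thm. 1] is $\delta(z_0)=\inf_{0<\alpha<2\sigma}\delta(\alpha;z_0)$, where
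$$\delta(\alpha;z_0)=\inf\left\{\lambda_{\max}(S^{1/2}CQC^\top S^{1/2})\ \middle|\ Q\succ0,\ Q\succeq z_0z_0^\top,\ (2)\text{ holds}\right\}.$$
Invariance gives $\eta(z_0)\le\delta(z_0)$. The value $\delta(0)$ is the ultimate bound of [1].

**Assumption 1.** The state is $z=(y,\dot y,\dots,y^{(\rho-1)})$, with $y,w\in\mathbb R^m$, and (1) has the form
$$p(\partial_t)\,y=\varepsilon w$$
for a real monic Hurwitz polynomial $p$ of degree $\rho$ and some $\varepsilon>0$.

This is the model of [1] when all outputs have relative degree $\rho$ and use the same gains, as in its experiments. The gains are the coefficients of $p$. The number $\varepsilon$ is the input noise bound times the bound on the decoupling matrix.

**Definition 1.** Under Assumption 1, the *conservatism* and the *ultimate conservatism* of $p$ are
$$\kappa(p)=\sup_{m,S,\varepsilon,z_0}\sqrt{\frac{\delta(z_0)}{\eta(z_0)}},\qquad \kappa_0(p)=\sqrt{\frac{\delta(0)}{\eta(0)}} .$$

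Both are ratios of lengths. By (4) below, $\kappa_0(p)$ does not depend on $m$, $S$ or $\varepsilon$.

**Problem 1.** Determine the relative degrees for which $\kappa(p)$ is bounded over all stabilizing gains. For the other degrees, determine its worst-case growth as the damping decreases.

## IV. Accuracy of the Output Peak Bound

We begin without Assumption 1. Let $d$ be the degree of the minimal polynomial of $A$, and define
$$W=\int_0^\infty e^{At}BB^\top e^{A^\top t}\,dt,\qquad \chi=\lambda_{\max}(S^{1/2}CWC^\top S^{1/2}).$$

**Theorem 1.** *For system (1) and every $z_0$,*
$$\max\left\{\eta(z_0),\frac{\chi}{2\sigma}\right\}\le\delta(z_0)\le\delta\!\left(\frac{\sigma}{4d};z_0\right)\le\frac{81}{49}\left[(2d-1)^2\eta(z_0)+\frac{4d\chi}{\sigma}\right].\tag{3}$$
*Moreover, every invariant ellipsoid, whatever its center, contains a point with $\|Cz\|_S^2\ge\chi/(2\sigma)$.*

*Proof.* See Appendix A.

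Up to factors depending on $d$, the SDP therefore computes $\eta(z_0)+\chi/\sigma$. The second term arises because an ellipsoid discounts past noise at a single rate $\alpha$. That rate is limited by the slowest pole, even when the pole contributes little to the output.

Now impose Assumption 1, so that $d=\rho$. Let $h$ be the impulse response of $H=p(0)/p$, and put $b=\lambda_{\max}(S)\varepsilon^2/p(0)^2$. From $z_0=0$, the outputs reachable at time $t$ form a ball of radius $\frac{\varepsilon}{p(0)}\int_0^t|h|$. The least solution of (2) is
$$Q_\alpha=\frac1\alpha\int_0^\infty e^{\alpha t}e^{At}BB^\top e^{A^\top t}\,dt .$$
Hence
$$\eta(0)=b\|h\|_1^2,\qquad \chi=b\|h\|_2^2,\qquad \delta(2a;0)=bJ(a),\qquad J(a):=\frac1{2a}\int_0^\infty e^{2at}h(t)^2\,dt.\tag{4}$$
Comparing the disturbances $w$ and $-w$ shows that $\eta(z_0)\ge\eta(0)$. Thm. 1 then reduces Problem 1 to the study of one number.

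**Corollary 1.** *Under Assumption 1, let $\Lambda(p)=\|h\|_2^2/(\sigma\|h\|_1^2)$. Then*
$$\tfrac12\Lambda(p)\le\kappa_0(p)^2\le\kappa(p)^2\le\tfrac{81}{49}\left[(2\rho-1)^2+4\rho\Lambda(p)\right].\tag{5}$$

## V. Relative Degree and Damping

Assumption 1 holds throughout this section.

**Theorem 2.** *If $\rho\le3$, or if all roots of $p$ are real, then*
$$\kappa(p)\le3\rho .$$
*The supremum of $\kappa(p)$ over real-rooted $p$ of degree $\rho$ is at least $2\rho-1$, and it equals $2\rho+O(\sqrt\rho)$ as $\rho\to\infty$.*

*Proof.* See Appendix B.

The factor $3\rho$ is achieved with the fixed parameter $\alpha=\sigma/(4\rho)$, so it does not require a line search. The next result shows that the restriction on $\rho$ cannot be removed.

**Theorem 3.** *Let $\gamma_4=\frac14$ and $\gamma_\rho=\frac12\lfloor\frac{\rho-3}{2}\rfloor$ for $\rho\ge5$. For each $\rho\ge4$, there are constants $c_\rho,C_\rho>0$ such that, for all $\zeta\in(0,1]$,*
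$$c_\rho\,\zeta^{-\gamma_\rho}\le\sup_{\zeta(p)\ge\zeta}\kappa_0(p)\le\sup_{\zeta(p)\ge\zeta}\kappa(p)\le C_\rho\,\zeta^{-\gamma_\rho},$$
*where $p$ ranges over polynomials of degree $\rho$. Consequently, $\sup_p\kappa(p)$ is finite if and only if $\rho\le3$.*

*Proof.* See Appendix C.

Two different mechanisms attain these rates. For $\rho=4$, an extremal family is
$$p(s)=(s+\sqrt\zeta)^2(s^2+2\zeta s+1).\tag{6}$$
The lightly damped pair sets the stability margin, but the double pole filters out enough of its resonance to keep the true peak small. With only one real pole, this much attenuation is unavailable. For $\rho\ge5$, the worst case is a repeated resonance combined with a very slow real pole.

The ultimate bound admits much smaller constants than Thm. 2.

**Theorem 4.** *(a) If $\rho\le3$, then $\kappa_0(p)\le2$ for every $p$.*

*(b) For every $\rho$, if all roots of $p$ are real, then*
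$$\kappa_0(p)^2\le\frac{\rho}{2^{2\rho-1}}\binom{2\rho-2}{\rho-1}\left(\frac{2\rho}{2\rho-1}\right)^{2\rho-1},\tag{7}$$
*with equality when all roots coincide.*

*Proof.* See Appendix D.

The right side of (7) is asymptotic to $\frac e2\sqrt{\rho/\pi}$.

## VI. Limits of the Guarantee

A cheaper bound is proposed in [1, Thm. 2]:
$$\hat\delta(z_0)=\inf_{0<\alpha<2\sigma}\lambda_{\max}(S^{1/2}CQ_\alpha C^\top S^{1/2})\max\{z_0^\top Q_\alpha^{-1}z_0,1\}.$$
Since $\hat\delta(0)=\delta(0)$, all results on $\kappa_0$ apply to it. Thm. 2, in contrast, needs both the SDP and identical axes.

**Proposition 1.** *Let $\rho=2$ and $S=I$, and allow only real poles.*

*(a) Under Assumption 1 with $m=1$, the ratio $\hat\delta(z_0)/\eta(z_0)$ is unbounded over gains and initial states.*

*(b) If two axes may have different gains, the ratio $\delta(0)/\eta(0)$ is unbounded.*

*Proof.* See Appendix E.

By the last statement of Thm. 1, moving the center of the ellipsoid cannot remove the divergence in Thm. 3. One can avoid it by giving up the single ellipsoid. Let $\phi(z_0)$ be the infimum of $\lambda_{\max}(S^{1/2}CRC^\top S^{1/2})$ over $R\succeq z_0z_0^\top$ with $AR+RA^\top\preceq0$. This bounds the squared peak of the unforced response. Under Assumption 1, the triangle inequality and Lemma 3 with $a=0$ give, for all gains,
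$$\sqrt{\eta(z_0)}\le\sqrt{\phi(z_0)}+\sqrt{\eta(0)}\le2\rho\sqrt{\eta(z_0)} .$$
The term $\eta(0)$ can be computed offline from (4).

## VII. Application: Ackermann-Drive and Quadrotor Robots

In [1], a governor state $g$ shifts the equilibrium, giving $\dot z=A(z-C^\top g)+Bw$. The governor can move only when
$$\Delta E=d_S^2(g,\mathcal O)-\delta(z-C^\top g)-\epsilon_E>0,$$
where $d_S(g,\mathcal O)$ is the distance to the obstacles and $\epsilon_E>0$ is a tolerance. The required path clearance is set by $\delta(0)$.

The linearized Ackermann-drive robot has $\rho=3$. For any gains shared by its two axes, Thm. 2 gives $\Delta E>0$ whenever
$$d_S^2(g,\mathcal O)>81\,\eta(z-C^\top g)+\epsilon_E .$$
By Thm. 4, the radius $\sqrt{\delta(0)}$ is at most twice the true radius $\sqrt{\eta(0)}$. With real poles, it exceeds the true radius by less than $19\%$.

The position channels of a quadrotor have $\rho=4$ after dynamic extension, as its flatness structure shows [17]. Here the governor can be blocked in a passage of arbitrarily large relative width.

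**Corollary 2.** *Let $\rho\ge4$, $m\ge2$, $S=I$ and $L>1$. There are gains satisfying Assumption 1 with the following property. Let the free space be a straight tube of radius $L\sqrt{\eta(0)}$, let the path be on its axis, and let the robot start at rest at a governor position on that path. Then every governor motion along the axis is safe, but the governor of [1] never moves.*

*Proof.* By Thm. 3, choose $p$ with $\kappa_0(p)>L$. Axial governor motion does not affect the transverse position, whose norm is at most $\sqrt{\eta(0)}$. On the other hand, $\delta(z)\ge\delta(0)>L^2\eta(0)$ for all $z$. Thus $\Delta E<0$ at all times. ∎

## VIII. Evaluation

The table evaluates the results above under Assumption 1. Its entries come from the theorems, not from simulation.

| Relative degree $\rho$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Worst $\kappa$, all gains | in $[3,6]$ | in $[5,9]$ | $\infty$ | $\infty$ | $\infty$ |
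| Worst $\kappa_0$, all gains | $\le2$ | $\le2$ | $\infty$ | $\infty$ | $\infty$ |
| Worst $\kappa_0$, real poles | 1.089 | 1.183 | 1.262 | 1.328 | 1.387 |
| Exponent of $1/\zeta$ | 0 | 0 | 1/4 | 1/2 | 1/2 |

For the poles $-1,-3,-5$ used in [1], evaluating $J(1/3)$ gives $\kappa_0<1.12$. The divergence at $\rho=4$ is slow and requires light damping. For a quadrotor, real poles keep the ultimate bound within $27\%$ of the truth.

## IX. Conclusion

For identical integrator chains with noise in a ball, the invariant ellipsoid bound is within a gain-independent factor of the true peak exactly up to relative degree three. Beyond that degree, its worst-case loss is a power of the damping ratio, which we determined. The exact worst values of $\kappa$ for $\rho=2$ and $\rho=3$ remain open within the intervals in the table.

## Appendix A

Absorb $S^{1/2}$ into $C$. For $0\le a<\sigma$, put
$$A_a=A+aI,\qquad M(a)=\left(\frac{\sigma+a}{\sigma-a}\right)^d .$$
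The first lemma is an estimate of Bernstein–Walsh type.

**Lemma 1.** *For every matrix $F$ and vector $z$,*
$$\int_0^\infty e^{2at}\|Fe^{At}z\|^2dt\le M(a)^2\int_0^\infty\|Fe^{At}z\|^2dt .$$
*The same holds with $A^\top$ in place of $A$.*

*Proof.* Each component of $Fe^{At}z$ has Laplace transform $V=q/f$, where $f$ is the minimal polynomial of $A$ and $\deg q<d$. The function $\tilde V(s)=q(s)/f(-s)$ has the same modulus as $V$ on the imaginary axis. It is the transform of a function supported on $t\le0$. Its $L^2$ norm on the line $\operatorname{Re}s=-a$ is therefore at most its norm on the axis.

Write the roots of $f$ as $-\sigma_k+i\omega_k$. At $s=-a+i\nu$,
$$\frac{|V(s)|}{|\tilde V(s)|}=\prod_k\frac{|\sigma_k+a+i(\nu-\omega_k)|}{|\sigma_k-a+i(\nu-\omega_k)|}\le M(a).$$
Plancherel's theorem gives the claim. The matrix $A^\top$ has the same minimal polynomial. ∎

**Lemma 2** ([13], [14]). *Let $G(s)=G(\infty)+\int_0^\infty g(t)e^{-st}dt$ be a stable real-rational matrix of McMillan degree at most $k$. Then $\int_0^\infty\|g(t)\|\,dt\le2k\|G\|_\infty$.*

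*Proof.* The Hankel operator has a Schmidt expansion $g(t+t')=\sum_{j\le k}\theta_ju_j(t)v_j(t')^\top$. Here $u_j,v_j$ have unit $L^2$ norm and $0\le\theta_j\le\|G\|_\infty$. Set $t'=t$, integrate, and apply Cauchy–Schwarz. ∎

**Lemma 3.** *For $0\le a<\sigma$,*
$$\inf\{\operatorname{tr}(CRC^\top)\mid A_aR+RA_a^\top\preceq0,\ R\succeq z_0z_0^\top\}\le M(a)^2(2d-1)^2\sup_{t\ge0}\|Ce^{At}z_0\|^2 .$$

*Proof.* The case $z_0=0$ is trivial. Otherwise, restrict the system to the invariant subspace spanned by $z_0,Az_0,\dots$, which has dimension at most $d$. A feasible matrix on that subspace gives a feasible matrix on the whole space with the same objective value.

The restricted program is strictly feasible because $A_a$ is Hurwitz. By SDP duality, its value is the supremum of $z_0^\top Yz_0$ over
$$X\succeq0,\qquad Y\succeq0,\qquad A_a^\top X+XA_a=Y-C^\top C .$$
Take such a pair with $z_0^\top Yz_0>0$, and define the row vector $c=z_0^\top Y/\sqrt{z_0^\top Yz_0}$. Then $c^\top c\preceq Y$ and $(cz_0)^2=z_0^\top Yz_0$. Since
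$$X=\int_0^\infty e^{A_a^\top t}(C^\top C-Y)e^{A_at}\,dt\succeq0,$$
Lemma 1 gives, for every $z$,
$$\int_0^\infty|ce^{At}z|^2dt\le\int_0^\infty e^{2at}\|Ce^{At}z\|^2dt\le M(a)^2\int_0^\infty\|Ce^{At}z\|^2dt .$$

Let $\theta$ be the largest number for which
$$X_\theta=\int_0^\infty e^{A^\top t}(C^\top C-\theta^2c^\top c)e^{At}\,dt\succeq0 .$$
It is finite because $c\ne0$, and it satisfies $\theta\ge1/M(a)$. By maximality, $X_\theta$ is singular. Hence $X_\theta=N^\top N$, where $N$ has $k\le d-1$ rows.

Put $T=(I-A)^{-1}(I+A)$, which is Schur stable, and $K=N(I-A)/\sqrt2$. The identity $A^\top X_\theta+X_\theta A=\theta^2c^\top c-C^\top C$ is equivalent to
$$\|KTz\|^2+\|Cz\|^2=\|Kz\|^2+|\theta cz|^2\qquad\text{for all }z .$$
There is therefore a real block contraction $U$ with
$$K=U_{11}KT+U_{12}C,\qquad \theta c=U_{21}KT+U_{22}C .$$
Iterating the first equation gives $\theta c=\sum_{j\ge0}f_jCT^j$. The row vectors $f_j$ are the Taylor coefficients of
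$$f(\xi)=U_{22}+\xi U_{21}(I-\xi U_{11})^{-1}U_{12}.$$
As the transfer function of a contraction, $f$ has norm at most one on the unit disk [15].

It follows that $G(s)=f\big(\frac{1-s}{1+s}\big)$ is stable and proper, has degree at most $k$, and satisfies $\|G\|_\infty\le1$. Each entry of $f$ evaluated at $T$ equals the corresponding entry of $G$ evaluated at $-A$. Thus
$$\theta cz_0=G(\infty)Cz_0+\int_0^\infty g(t)Ce^{At}z_0\,dt .$$
Lemma 2 gives $\theta|cz_0|\le(2k+1)\sup_t\|Ce^{At}z_0\|$. Since $\theta\ge1/M(a)$ and $k\le d-1$, the claim follows. ∎

*Proof of Theorem 1.* Every solution of (2) satisfies $Q\succeq Q_\alpha\succeq W/(2\sigma)$. Together with $\delta\ge\eta$, this proves the lower bound.

Suppose an ellipsoid $\mathcal E$ with arbitrary center is invariant. By symmetry and linearity, $-\mathcal E$ and the Minkowski average $\frac12(\mathcal E+(-\mathcal E))$ are invariant. This average is the centered translate of $\mathcal E$, and its output peak is no larger than that of $\mathcal E$. The last statement of the theorem follows.

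For the upper bound, let $\alpha=2a>0$ and let $R$ be feasible in Lemma 3. Then $Q=Q_\alpha+R$ is positive definite, satisfies (2), and dominates $z_0z_0^\top$. Lemma 1 for $A^\top$ gives $\lambda_{\max}(CQ_\alpha C^\top)\le M(a)^2\chi/(2a)$. The unforced response is one of the admissible trajectories, so
$$\delta(2a;z_0)\le M(a)^2\left[(2d-1)^2\eta(z_0)+\frac{\chi}{2a}\right].\tag{8}$$
Choose $a=\sigma/(8d)$. Convexity of $\operatorname{artanh}$ on $[0,1)$ gives
$$M(a)=\exp\left(2d\operatorname{artanh}\tfrac1{8d}\right)\le\exp\left(2\operatorname{artanh}\tfrac18\right)=\tfrac97,$$
which proves (3). ∎

## Appendix B

*Proof of Theorem 2.* We use $\|h\|_1\ge\|H\|_\infty\ge H(0)=1$ to bound $\Lambda$.

If all roots are real, then $|H(i\nu)|\le\sigma/|i\nu+\sigma|$. Hence $\|h\|_2^2\le\sigma/2$ and $\Lambda\le1/2$.

If $p=s^2+2\sigma s+\Omega^2$ has nonreal roots, then $\|h\|_2^2=\Omega^2/(4\sigma)=\sigma|H(i\Omega)|^2$. Hence $\Lambda\le1$.

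It remains to consider $p=(s+\lambda)(s^2+2\mu s+\Omega^2)$ with $\Omega>\mu$, for which $\sigma=\min\{\lambda,\mu\}$. For a Hurwitz cubic $s^3+p_2s^2+p_1s+p_0$, the standard quadratic integral is $\|h\|_2^2=p_0p_2/\big(2(p_1p_2-p_0)\big)$. Substitution gives
$$\frac1{\|h\|_2^2}=4\mu\left(\frac1{\Omega^2}+\frac1{\lambda(\lambda+2\mu)}\right),\qquad \frac1{|H(i\Omega)|^2}=4\mu^2\left(\frac1{\Omega^2}+\frac1{\lambda^2}\right).\tag{9}$$
If $\lambda\le2\mu$, then $\|h\|_2^2\le\lambda(\lambda+2\mu)/(4\mu)\le\lambda\le2\sigma$. If $\lambda>2\mu$, then $\sigma=\mu$ and $\lambda(\lambda+2\mu)\le2\lambda^2$, so $\|h\|_2^2\le2\sigma|H(i\Omega)|^2$. In both cases $\Lambda\le2$.

The bracket in (5) is thus at most $4\rho^2$ for real roots, $17$ for $\rho=2$, and $49$ for $\rho=3$. Each case gives $\kappa\le3\rho$.

For real roots, we may instead take $a=\frac12\sigma\rho^{-3/2}$ in (8). Then $M(a)^2=1+O(\rho^{-1/2})$ and $\chi/(2a)\le\frac12\rho^{3/2}\eta(z_0)$. This gives $\kappa\le2\rho+O(\sqrt\rho)$.

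The lower bound is essentially Feron's example [2], [8]. Let $m=1$, $S=1$, and $p=\prod_{k=1}^\rho(s+\beta^k)$ with $\beta>1$. Choose $z_0$ with unforced response
$$y_0(t)=e^{-\beta t}+2\sum_{k=2}^\rho(-1)^{k-1}e^{-\beta^kt}.$$
The partial sums of the coefficients are $\pm1$, so summation by parts gives $|y_0|\le1$. Hence $\limsup_{\varepsilon\to0}\eta(z_0)\le1$.

Every solution of (2) satisfies $A^\top Q^{-1}+Q^{-1}A\preceq0$. For $r>0$, the matrix $T_r=(rI+A)(rI-A)^{-1}$ therefore maps its ellipsoid into itself. With $r_j=\beta^{j+1/2}$, this yields
$$\sqrt{\delta(z_0)}\ge|CT_{r_1}\cdots T_{r_{\rho-1}}z_0| .$$
The product multiplies the $k$th mode by $\prod_j(r_j-\beta^k)/(r_j+\beta^k)$, which tends to $(-1)^{k-1}$ as $\beta\to\infty$. The right side tends to $2\rho-1$. ∎

## Appendix C

*Proof of Theorem 3.* By (5), it suffices to show that the supremum of $\Lambda(p)$ over $\zeta(p)\ge\zeta$ has exact order $\zeta^{-2\gamma_\rho}$.

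**Upper bound.** Put $u(\nu)=|H(i\nu)|/\|H\|_\infty\le1$. Plancherel's theorem and $\|h\|_1\ge\|H\|_\infty$ give
$$\Lambda(p)\le\frac1{\pi\sigma}\int_0^\infty u(\nu)^2\,d\nu .$$
List the roots as $s_1,\dots,s_\rho$, with $s_1=-\sigma+i\omega$ and $\omega\ge0$. Define
$$r(\nu)=\min_k|i\nu-s_k|,\qquad D(\nu)=|i\nu-s_1|,\qquad q_k(\nu)=\frac{|i\omega-s_k|}{|i\nu-s_k|}.$$
Since $\|H\|_\infty\ge|H(i\omega)|$, we have $u\le\prod_kq_k$. Also $D\ge\max\{r,|\nu-\omega|\}$, so
$$q_1=\frac\sigma D,\qquad q_k\le1+\frac{|\nu-\omega|}{r}\le\frac{2D}{r}.\tag{10}$$
For every $\ell>0$,
$$\int_{\mathbb R}\min\{1,\ell/r\}^2d\nu\le\sum_k\int_{\mathbb R}\min\left\{1,\frac{\ell}{|\nu-\operatorname{Im}s_k|}\right\}^2d\nu=4\rho\ell .\tag{11}$$

First let $\nu\ge\omega$. Roots with $\operatorname{Im}s_k\le0$ have $q_k\le1$. For every root, convexity of the modulus gives $|i\omega-s_k|\le\max\{|s_k|,|i\nu-s_k|\}$. Since $|i\nu-s_k|\ge\zeta|s_k|$, it follows that $q_k\le1/\zeta$.

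Apart from $s_1$, at most $\lfloor(\rho-1)/2\rfloor$ roots have positive imaginary part. Apply (10) to one of them and the bound $1/\zeta$ to the others. This gives
$$u(\nu)\le\frac{2\sigma}{r(\nu)}\,\zeta^{-\lfloor(\rho-3)/2\rfloor}.$$
If there is no such root, the same bound follows from $u\le\sigma/D\le\sigma/r$. By (11), the range $\nu\ge\omega$ contributes at most $8\rho\sigma\zeta^{-2\gamma_\rho}$ to the integral of $u^2$.

Now let $0\le\nu<\omega$. This interval has length at most $\sigma/\zeta$, which suffices for $\rho\ge5$ because $2\gamma_\rho\ge1$. For $\rho=4$, take $s_2=\bar s_1$. Then $q_2\le2$ and $D\le|s_1|\le\sigma/\zeta$. Applying (10) to $s_3$ and $s_4$ gives
$$u\le\frac{8\sigma D}{r^2}\le\frac{8\sigma^2}{\zeta r^2}.$$
Thus $u\le\min\{1,\ell/r\}$ with $\ell=\sigma\sqrt{8/\zeta}$. By (11), this range contributes $O(\sigma\zeta^{-1/2})$, as required.

**Lower bound.** Lemma 2 gives $\|h\|_1\le2\rho\|H\|_\infty$, so
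$$\Lambda(p)\ge\frac{1}{4\pi\rho^2\sigma\|H\|_\infty^2}\int_0^\infty|H(i\nu)|^2d\nu .\tag{12}$$
The function $e(\nu)=|1-\nu^2+2i\zeta\nu|$ satisfies $e\ge3/4$ on $[0,1/2]$ and $e\ge\zeta$ on $[1/2,\infty)$. It also satisfies $e\le3$ on $[0,1]$ and $e\le5\zeta$ on $[1,1+\zeta]$.

For $\rho=4$, take (6). Then $\zeta(p)=\sigma=\zeta$ and
$$|H(i\nu)|=\frac{\zeta}{(\nu^2+\zeta)\,e(\nu)}.$$
This is at most $4$ everywhere and at least $1/6$ on $[0,\sqrt\zeta]$. By (12), $\Lambda$ is at least a constant times $\zeta^{-1/2}$.

For $\rho\ge5$, put $j=\lfloor(\rho-1)/2\rfloor$ and take
$$p(s)=(s+\zeta^j)(s^2+2\zeta s+1)^j(s+1)^{\rho-2j-1}.$$
Then $\zeta(p)=\zeta$ and $\sigma=\zeta^j$. The modulus $|H(i\nu)|$ is at most $(4/3)^j$ on $[0,1/2]$ and at most $2$ on $[1/2,\infty)$. On $[1,1+\zeta]$ it is at least $5^{-j}/9$. By (12), $\Lambda$ is at least a constant depending on $\rho$ times $\zeta^{1-j}=\zeta^{-2\gamma_\rho}$. ∎

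## Appendix D

*Proof of Theorem 4.* By (4), $\kappa_0^2=\inf_{0<a<\sigma}J(a)/\|h\|_1^2$.

**Part (b).** Let the roots be $-\sigma_1,\dots,-\sigma_\rho$. Then $h\ge0$ and $\|h\|_1=1$. With $\tau_k=1/(\sigma_k-a)$, Plancherel's theorem gives
$$J(a)=\frac{I(\tau)}{2a}\prod_k(1+a\tau_k)^2,\qquad I(\tau)=\frac1{2\pi}\int_{\mathbb R}\prod_k\frac1{1+\tau_k^2\nu^2}\,d\nu .$$
The number $I(\tau)$ is the density at zero of $\sum_k\tau_kX_k$, where the $X_k$ are independent standard Laplace variables.

Let $\bar\tau$ be the average of the $\tau_k$. Proschan's theorem [16] states that, for independent variables with a common symmetric log-concave density and nonnegative weights,
$$\Pr\Big(\Big|\sum_k\tau_kX_k\Big|\le t\Big)\le\Pr\Big(\Big|\bar\tau\sum_kX_k\Big|\le t\Big)\qquad\text{for all }t>0 .$$
Both sums have continuous densities. Dividing by $2t$ and letting $t\to0$ gives
$$I(\tau)\le\frac{I_\rho}{\bar\tau},\qquad I_\rho=\frac1{2\pi}\int_{\mathbb R}\frac{d\nu}{(1+\nu^2)^\rho}=2^{1-2\rho}\binom{2\rho-2}{\rho-1}.$$
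The arithmetic–geometric mean inequality now yields
$$J(a)\le I_\rho\,\frac{(1+a\bar\tau)^{2\rho}}{2a\bar\tau},$$
with equality for every $a$ when the roots coincide. As $a$ ranges over $(0,\sigma)$, the product $a\bar\tau$ ranges over $(0,\infty)$. The right side is minimized at $a\bar\tau=1/(2\rho-1)$, where it equals the bound in (7).

**Part (a).** Part (b) covers real roots. Let $p=(s+\lambda)(s^2+2\mu s+\Omega^2)$ with $\Omega>\mu$. The quadratic case follows from the same formulas with $\lambda=\infty$. Put
$$u=\frac\mu\lambda,\qquad v=\frac{\mu^2}{\Omega^2},\qquad x=1-\frac{2\mu a-a^2}{\Omega^2}.$$
By (9), $\|h\|_1^2\ge\max\{1,\,1/(4(u^2+v))\}$. It therefore suffices to find $a$ with
$$1/J(a)\ge\min\{1/4,\ u^2+v\}.\tag{13}$$
Applying (9) to $p(s-a)$ gives
$$\frac1{J(a)}=8a(\mu-a)\left(1-\frac a\lambda\right)^2\left[\frac{x}{\Omega^2}+\frac{x^2}{(\lambda-a)(\lambda+2\mu-3a)}\right].\tag{14}$$

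Suppose $u>1$. Rescale time so that $\lambda=1$, and take $a=0.3$. Then $\mu-a\ge0.7\mu\ge0.7$, $x\ge0.49$, and $1-x\le0.6\mu/\Omega^2$. Equation (14) gives
$$1/J\ge1.372\,x(1-x)+0.56\,x^2\ge0.56\,x>1/4 .$$

Suppose $u\le1$. Rescale time so that $\mu=1$, and take $a=0.4$. Then $x=1-0.64v\in[0.36,1]$ and
$$\frac1J=3(1-0.4u)^2x(1-x)+1.92\,x^2u^2\,\frac{1-0.4u}{1+0.8u}.$$

- If $u\ge1/2$, use the fact that $u^2(1-0.4u)/(1+0.8u)$ increases on $[0,1]$. This gives $1/J\ge1.08\,x(1-x)+0.27\,x^2$. The right side is concave and exceeds $1/4$ at $x=0.36$ and $x=1$.
- If $u\le1/2$, then $1/J\ge E:=1.92\,x(1-x)+1.09\,x^2u^2$. When $v\ge1/4$, we have $x\in[0.36,0.84]$, and the first term exceeds $1/4$.
- If $u\le1/2$ and $v<1/4$, regard $E$ as an increasing affine function of $u^2$. At $u^2=0$, we have $E=1.2288\,xv\ge v$. At $u^2=1/4-v$, the estimate $x^2\ge1-1.28v$ gives $E\ge0.2725-0.21v+0.6v^2>1/4$. Hence $E\ge u^2+v$ between these points and $E>1/4$ beyond them.

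This proves (13) in every case. ∎

## Appendix E

*Proof of Proposition 1.* (a) Take $p=(s+1)(s+\beta)$ with $\beta>1$, $\varepsilon=1$, and $z_0=(0,\beta)$. The unforced response $\beta\int_0^te^{-(t-t')}e^{-\beta t'}dt'$ lies in $[0,1]$. The forced response has magnitude at most $1/\beta$. Hence $\eta(z_0)\le4$.

Let $Q=Q_{2a}$, with $0<a<1$. The $(1,1)$ and $(1,2)$ entries of its Lyapunov equation give
$$Q_{12}=-aQ_{11},\qquad Q_{22}=\big(p(-a)+a^2\big)Q_{11}\le(\beta+1)Q_{11}.$$
By Cauchy–Schwarz, $z_0^\top Q^{-1}z_0\ge\beta^2/Q_{22}$. Thus $\hat\delta(z_0)\ge\beta^2/(\beta+1)$, which is unbounded in $\beta$.

(b) Take $\varepsilon=1$. Use $(s+1)^2$ on one axis and $(s+\sigma)(s+1/\sigma)$ on the other, with $0<\sigma<1$. Both impulse responses are nonnegative with integral one, so $\eta(0)\le2$. The first axis gives $\chi\ge1/4$. By Thm. 1, $\delta(0)/\eta(0)\ge1/(16\sigma)$, which is unbounded as $\sigma\to0$. ∎
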